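# A Sharp Depth Threshold for Bad Local Minima in Repeated Controlled-Layer Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled-layer quantum neural networks have gradient lower bounds that do not depend on the number of qubits, but such bounds do not say where training ends. We answer this question, at the level of local minima, for networks in which one readout qubit controls the same fixed, arbitrarily deep unitary in every layer and only the readout rotations, taken as elements of SU(2), are trained. For any data set and any differentiable convex loss, every local minimum of an $L$-layer network is at least as good as the best $d$-layer network once $L\ge 2d-1$. The only points excluded are those whose output is identically $+1$ or identically $-1$. The threshold does not depend on the number of qubits, the number of samples or the depth of the controlled unitary, and it is exact: the statement fails for $L=2d-2$. If two different unitaries alternate, bad local minima can occur at every depth. The theorems concern the landscape and give no convergence rate.

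## I. Introduction

A neural network can be trained by local optimization only if its gradients can be resolved and its local minima are good. Quantum neural networks (QNNs) can fail on both counts. Deep random circuits have exponentially small gradients [2], and circuits with few parameters can have many poor local minima [3, 4].

Zhang, Hsieh, Liu and Tao [1] addressed the first difficulty with controlled-layer QNNs (CL-QNNs). A small readout register interacts $L$ times with the remaining qubits, on which arbitrarily deep circuits may act. For $S$ readout qubits, uniformly random angles and a suitable input, the mean squared gradient is $\Omega(8^{-LS})$. This bound describes initialization and says nothing about the points at which training stops.

We study those points for networks with one readout qubit and one repeated controlled unitary $U$. They include generalized quantum signal processing (QSP) [8, 9] and single-qubit data re-uploading with a repeated scalar encoding [10]. We show that doubling the number of layers removes the bad local minima. More precisely, for a differentiable convex loss, a local minimum with $L\ge 2d-1$ layers is no worse than the best $d$-layer network, unless its output is the constant $+1$ or $-1$. The threshold $2d-1$ cannot be lowered.

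### A. Related Works

**Table I.** Some results on the training landscapes of QNNs.

| Model | Assumption | Conclusion |
|---|---|---|
| CL-QNN [1] | Uniform angles | Mean squared gradient $\Omega(8^{-LS})$ |
| Generic QNN [3] | Few parameters | Exponentially many traps for some data |
| Periodic ansatz [5] | Parameter count of the order of the Lie algebra dimension | Fisher information rank saturates |
| Symmetric QSP [11] | Degree $d$, target norm $O(1/d)$ | Strong convexity near one solution |
| This work | One readout qubit, repeated $U$, convex loss, $L\ge2d-1$ | Local minima with output $\not\equiv\pm1$ match the $d$-layer optimum |

General theories of overparameterization require the parameter count to grow with the dimension of a dynamical algebra or of an invariant subspace [5–7]. For our networks that dimension is proportional to the number of distinct eigenvalues of $U$, which can be exponential in the number of qubits. Our threshold does not involve it.

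The closest work concerns QSP. Dong et al. [12] observed that optimization from random phases gets stuck. Wang, Dong and Lin [11] classified the global minima of symmetric QSP by choices of roots and proved local convergence for small targets. Poppel et al. [13] carried the description by roots over to general SU(2) gates and examined why random starts stall. Jing et al. [14] proved convergence to stationary points for multivariate QSP, with zero loss conditional on a Jacobian bound. To our knowledge, no earlier result bounds the loss at arbitrary local minima of these circuits.

We borrow several ideas. Legat, Yuan and Parrilo [15] showed that writing a univariate polynomial as a sum of two squares creates no spurious local minima. Spectral factorization is also one step in our parametrization, but the other step, the factorization into layers, does create them. Moving along a level set before descending is an argument from deep linear networks [16]. Testing a parametrization by its tangent directions follows Ref. [17]. Replacing complex factors by unitary ones is the Iwasawa decomposition for loops [18].

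Section II fixes notation, Section III states the theorems, and Section IV gives applications. Section V concludes, and the proofs are in Appendices A–C.

## II. Preliminary

A readout qubit starts in $|0\rangle$, and a data register starts in a state $\rho$. After the circuit we measure $Z$ on the readout qubit and obtain the expectation $f(\theta;\rho)\in[-1,1]$. Given samples $(\rho_i,y_i)$, training minimizes

$$\frac1M\sum_{i=1}^M \ell\big(f(\theta;\rho_i),y_i\big).\tag{1}$$

We assume that $\ell$ is convex and differentiable in its first argument. Examples are the squared loss, the logistic loss, and the $\ell_1$ loss of Ref. [1] with labels $\pm1$, which equals $1-y_if$.

Let $\mathcal K_d$ be the convex set of real trigonometric polynomials $p$ of degree at most $d$ with $0\le p\le1$. We regard them as Laurent polynomials in $z=e^{ix}$. Matrix entries are indexed by $0$ and $1$, and we write

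$$\Lambda=\begin{pmatrix}1&0\\0&z\end{pmatrix},\quad \Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

## III. Main results

### A. Repeated controlled-layer QNNs

Fix any unitary $U$ on the data register. The $L$-layer network applies rotations $R_0,\dots,R_L\in\mathrm{SU}(2)$ to the readout qubit, with a controlled-$U$ gate between consecutive rotations. Its parameter is $\theta=(R_0,\dots,R_L)$.

This is a CL-QNN with $S=1$ in which every second rotation is frozen to the identity. To see this, add a helper qubit in the state $|+\rangle$ and let $W=|+\rangle\langle+|\otimes U+|-\rangle\langle-|\otimes I$. With CZ acting on the readout and helper qubits, $\mathrm{CZ}\,W^\dagger\,\mathrm{CZ}\,W$ implements controlled-$U$.

On the eigenspace of $U$ with eigenvalue $z$, the network acts as

$$V_\theta(z)=R_L\Lambda R_{L-1}\Lambda\cdots\Lambda R_0 .\tag{2}$$

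Therefore

$$f(\theta;\rho)=\mathrm{Tr}\big[(2p_\theta(U)-I)\rho\big],\qquad p_\theta=|\langle0|V_\theta|0\rangle|^2 .\tag{3}$$

The functions $p_\theta$ fill exactly $\mathcal K_L$. This follows from the Fejér–Riesz theorem and the QSP theorem that every pair of polynomials of degree at most $L$ with $|a|^2+|b|^2=1$ on the circle is the first column of some $V_\theta$ [8–10].

By Eq. (3), the objective (1) has the form $\mathcal L(p_\theta)$ with $\mathcal L$ convex and differentiable. We use nothing else about the data or about $U$.

We call $\theta$ *saturated* if $p_\theta\equiv0$ or $p_\theta\equiv1$. If an interior rotation is antidiagonal, then $\Lambda R_j\Lambda=zR_j$, so two layers cancel. The *number of cancellations* is the largest $k$ such that $z^k$ divides every entry of $V_\theta$. Since $\det V_\theta=z^L$, we have $k\le L/2$.

### B. Local minima of repeated CL-QNNs

Local minima are taken on $\mathrm{SU}(2)^{L+1}$ and need not be strict. Theorems 1 and 2 are proved in Appendices B and C.

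**Theorem 1.** *Let $\mathcal L$ be convex and differentiable. Let $\theta$ be an unsaturated local minimum of $\mathcal L(p_\theta)$ for the $L$-layer network (2), with $k$ cancellations. Then*

$$\mathcal L(p_\theta)\le\min_{q\in\mathcal K_{L-k}}\mathcal L(q).\tag{4}$$

*In particular, if $L\ge2d-1$, the loss at $\theta$ is at most the loss of every $d$-layer network.*

**Theorem 2.** *Let $L\ge2$.*

*(a) There are a unitary $U$ and a finite training set for which the mean squared error has an unsaturated local minimum of positive loss, although a network with $\lceil L/2\rceil+1$ layers has zero loss.*

*(b) Let the odd and even layers control two different unitaries. There are two commuting unitaries and a finite training set for which the mean squared error has an unsaturated local minimum of positive loss, although a two-layer network has zero loss.*

Part (a) shows that $2d-1$ is the exact threshold. Part (b) shows that the repetition of a single unitary cannot simply be dropped.

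A saturated network gives the same answer on every input. A descent method never meets one after its loss has fallen below that of both constant predictors. We make no claim about saturated local minima.

For the angles $R_XR_YR_X$ of Ref. [1], Theorem 1 applies wherever the angles are a regular chart of SU(2).

Geometrically, Eq. (4) says that a cancellation removes two layers from the circuit but only one degree from the class that a local minimum must compete with. The gradient and the Hessian do not detect this in general. Recovering a Fourier coefficient can require opening many cancelled pairs at once, with amplitudes chosen so that the unwanted coefficients cancel.

Technically, we construct these perturbations over the complex numbers, where they move zeros of the entries of $V_\theta$ away from $z=0$. A scaling limit reduces the problem to a polynomial system with only the trivial solution. Spectral factorization then returns the perturbation to unitary gates.

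## IV. Applications

### A. Regression

Let $y_i=\mathrm{Tr}[\varphi(U)\rho_i]$, where $\varphi$ maps the circle to $[-1,1]$ and has $\nu\ge1$ continuous derivatives. Jackson's theorem [19] gives a trigonometric polynomial of degree $d$ within $C_\nu\|\varphi^{(\nu)}\|_\infty d^{-\nu}$ of $\varphi$. Rescaling it into $[-1,1]$ at most doubles the error.

Take $d=\lceil L/2\rceil$ in Theorem 1. Every unsaturated local minimum then has mean squared error at most

$$C_\nu'\,\|\varphi^{(\nu)}\|_\infty^2\,L^{-2\nu},$$

for any number of samples and qubits. Thus the Jackson rate holds at all these local minima, and not only at the global one.

### B. Binary classification

Suppose that the states of the two classes are supported on sets of eigenphases of $U$ at distance at least $\gamma$. Label each phase by the nearer class. Convolve this labeling with the normalized kernel proportional to $(\sin(Tx/2)/\sin(x/2))^{2j}$, where $T=\lceil8\pi/\gamma\rceil$ and $j=\lfloor d/T\rfloor$.

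The kernel is nonnegative, has degree at most $d$, and has mass $O(6^{-j})$ outside $|x|\le\gamma/2$. By Theorem 1, every unsaturated local minimum of the $\ell_1$ loss has value $O(e^{-c\gamma L})$, with an absolute constant $c>0$.

### C. Local search

Start at any point whose loss is below that of both constant predictors, and fix $\delta>0$. In each round, draw a uniform point within distance $\delta$ and accept it if the exact loss decreases. Gradient steps that do not increase the loss may be inserted between rounds. Almost surely, the limiting loss is at most $\min_{\mathcal K_{\lceil L/2\rceil}}\mathcal L$.

Indeed, fix a countable base of small balls. Almost surely, each ball that lies within the proposal range infinitely often receives a proposal. Hence every accumulation point of the iterates at proposal times is a local minimum. It is unsaturated, so Theorem 1 applies.

## V. Conclusion

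For a CL-QNN with one readout qubit and one repeated controlled unitary, $2d-1$ layers are necessary and sufficient for all unsaturated local minima of all differentiable convex losses to match the best $d$-layer network. The controlled unitary may be arbitrarily deep and may act on any number of qubits.

We have not bounded the time needed to leave flat saddle points, and we do not train $U$. Saturated minima also remain open. Theorem 2(b) shows that an extension to several distinct blocks needs additional assumptions.

## Appendix A: Technical Lemmas

We use two standard facts.

- For homogeneous polynomial equations whose coefficients depend polynomially on parameters, the parameters admitting a nonzero solution form an algebraic set [20]. The same holds for weighted homogeneous equations, by replacing each unknown of weight $j$ with a $j$th power.
- A holomorphic map $\mathbb C^m\to\mathbb C^m$ has positive local degree at an isolated zero [21]. Hence every sufficiently small perturbation has a zero nearby.

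Fix an unsaturated $\theta$ and put $p=p_\theta$. With $a^\#(z)=z^L\overline{a(1/\bar z)}$, unitarity gives

$$V_\theta=\begin{pmatrix}a&-b^\#\\ b&a^\#\end{pmatrix}.$$

No entry vanishes identically. Fix $r\in(0,1)$ such that no entry has a zero in $0<|z|\le r$. For a matrix $Z$, define

$$Q(Z)=\frac{Z_{00}Z_{11}}{\det Z}.$$

Then $Q(V_\theta)=p$. Multiplying $Z$ on either side by an invertible diagonal matrix does not change $Q$.

A *$\delta$-deformation* is a product $g_L\Lambda\cdots\Lambda g_0$ in which each $g_j(z)$ has determinant one, is holomorphic for $|z|<r$ and continuous for $|z|\le r$, and is uniformly within $\delta$ of $R_j$.

**Lemma 1.** *For every neighborhood $\Omega$ of $\theta$ there is $\delta>0$ with the following property. If $Z$ is a $\delta$-deformation and $Q(Z)\in\mathcal K_L$, then $Q(Z)=p_{\theta'}$ for some $\theta'\in\Omega$.*

*Proof.* It suffices to take a sequence of such deformations with $\delta\to0$ and find $\theta'\to\theta$ along a subsequence. Put $\tilde p=Q(Z)$. Then $\tilde p\to p$, and

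$$z^L\tilde p=Z_{00}Z_{11},\qquad z^L(1-\tilde p)=-Z_{01}Z_{10}.$$

Since $\tilde p\ge0$, the $2L$ roots of $z^L\tilde p$ on the Riemann sphere split into $L$ pairs $\{\zeta,1/\bar\zeta\}$. Choosing one root from each pair and normalizing gives a polynomial $\tilde a$ with $\tilde a\tilde a^\#=z^L\tilde p$. Pass to a subsequence along which the pairs converge.

For pairs tending to $\{0,\infty\}$, choose the zeros of $Z_{00}$ in $|z|<r$ and the reflections of the zeros of $Z_{11}$ there. By Hurwitz's theorem, their numbers equal the multiplicities of $0$ and $\infty$ as roots of $a$. From the other pairs, choose roots converging to the remaining roots of $a$. After adjusting a phase, $\tilde a\to a$. Construct $\tilde b\to b$ from $Z_{10}$ and $Z_{01}$ in the same way.

The matrix $\tilde V$ formed from $\tilde a,\tilde b$ is unitary on the circle and has determinant $z^L$. On $|z|\le r$ its entries are $u_{ij}Z_{ij}$, where the $u_{ij}$ are holomorphic and tend to $1$. Moreover $u_{00}u_{11}=u_{01}u_{10}=1$. Thus

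$$\tilde V=\mathrm{diag}(\alpha,\alpha^{-1})\,Z\,\mathrm{diag}(\beta,\beta^{-1}),\qquad \alpha=\sqrt{u_{00}u_{01}},\quad \beta=u_{00}/\alpha .$$

So $\tilde V$ is itself a deformation with $\delta\to0$.

Let $g$ be its leftmost factor, and let $R_L'\in\mathrm{SU}(2)$ have as first column the normalization of $g(0)|0\rangle$. Then

$$g\Lambda=R_L'\Lambda\cdot\big(\Lambda^{-1}R_L'^\dagger g\Lambda\big).$$

The bracket is holomorphic and tends to $I$. Absorb it into the next factor and repeat. We obtain $\tilde V=R_L'\Lambda\cdots R_1'\Lambda\,O(z)$ with $R_j'\to R_j$ and $O\to R_0$.

The matrix $O$ is a Laurent polynomial without a pole at $0$, so it is a polynomial. Its determinant is one, so $O^{-1}$ is also a polynomial. On the circle $O^{-1}=O^\dagger$, which contains no positive powers of $z$. Hence $O$ is a constant in SU(2), and we set $R_0'=O$. ∎

For $v\in\mathbb C^2$ define $F_vw=\det(w,v)\,v$. If $A\in\mathrm{SL}_2(\mathbb C)$, then $AFA^{-1}=F_{A|1\rangle}$.

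**Lemma 2.** *Let the nonzero vectors $v_i$ be pairwise nonparallel, with none parallel to $|0\rangle$. Let $\phi_i=\sum_{j=1}^{u_i}\phi_{ij}t^j$ and $\sigma=\max|\phi_{ij}|^{1/j}>0$. Write*

$$\prod_i(I+\phi_iF_{v_i})=I+\sum_{j\ge1}G_jt^j .$$

*Then $\|G_j\|\le C\sigma^j$ for all $j$, and $|(G_j)_{10}|\ge c\,\sigma^j$ for some $j$. The positive constants depend only on the $v_i$ and $u_i$.*

*Proof.* Let $i_1<\dots<i_l$ be the indices with $\phi_i\ne0$. The top coefficient of the product is a nonzero multiple of $F_{v_{i_1}}\cdots F_{v_{i_l}}$. The $(1,0)$ entry of this matrix is

$$\langle1|v_{i_1}\rangle\,\det(v_{i_2},v_{i_1})\cdots\det(v_{i_l},v_{i_{l-1}})\,\langle1|v_{i_l}\rangle\ne0 .$$

Both bounds follow by rescaling $t$ and using compactness of the set $\sigma=1$. ∎

We now define the perturbations of cancelled layers, recursively. A *fold* is a matrix Laurent polynomial

$$h=A\,\Lambda^{-1}\tilde g\,\Lambda\,A^{-1},\qquad \tilde g=g\,(I+\epsilon F)\ \text{ or }\ (I+\epsilon F)\,g .\tag{A1}$$

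Here $A\in\mathrm{SL}_2(\mathbb C)$ is fixed, $\epsilon$ is a complex parameter, and $g$ is a possibly empty product of folds with their own parameters.

The *direction* of $h$ is $A|1\rangle$, and its *size* is its total number of parameters. A fold has determinant one and equals $I$ when its parameters vanish. Its pole order at $0$ is at most its size.

The fold is *admissible* if the factors of $g$ are admissible and their directions satisfy the hypothesis of Lemma 2. Its *scale* is $s(h)=\max_{j\ge1}\|h_j\|^{1/j}$, where $h_j$ is the coefficient of $z^{-j}$.

**Lemma 3.** *Let $h$ be an admissible fold of direction $v$ and size $u$. Take a sequence of nonzero parameter vectors tending to zero. Then $s(h)\to0$, and eventually $s(h)>0$. If $s\ge s(h)$ and $s\to0$, a subsequence of $h(s/t)$ converges to*

$$I+\phi(t)F_v,\qquad \phi(0)=0,\quad\deg\phi\le u .$$

*If $s=s(h)$, then $\phi\ne0$.*

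*Proof.* We use induction on $u$ and pass to subsequences freely. All coefficients of $h-I$ tend to zero. Thus $s(h)\to0$, and the nonnegative powers of $z$ in $h-I$ do not affect the limit. If the parameters of $g$ vanish, then $h=I+\epsilon z^{-1}F_v$ and the claim is clear.

Otherwise let $\sigma>0$ be the largest scale among the factors of $g$. By induction, $\tilde g(\sigma/t)$ converges to a product as in Lemma 2. So the coefficient $\tilde g_j$ of $z^{-j}$ is $O(\sigma^j)$ for every $j\ge1$, and $|(\tilde g_j)_{10}|\ge c\sigma^j$ for some $j\ge1$. Now

$$\Lambda^{-1}\tilde g\Lambda=\begin{pmatrix}\tilde g_{00}&z\tilde g_{01}\\ z^{-1}\tilde g_{10}&\tilde g_{11}\end{pmatrix}.$$

It follows that $s(h)\ge c'\sigma^{j/(j+1)}$. Hence $s/\sigma\to\infty$ and $\tilde g(s/t)\to I$. Only the $(1,0)$ entry can have a limit different from that of the identity, and its coefficients are bounded because $s\ge s(h)$. If $s=s(h)$, some coefficient of a positive power of $t$ in $h(s/t)$ has norm one, so $\phi\neq0$. ∎

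**Lemma 4.** *Let $A_0,\dots,A_n\in\mathrm{SU}(2)$ satisfy $(A_j)_{00}\ne0$, and suppose that $A_0$ and $A_n$ have no zero entry. Consider*

$$Y(t)=G_{\rm l}\,A_n\,\Pi A_{n-1}G_{n-1}\,\Pi\cdots\Pi A_1G_1\,\Pi A_0\,G_{\rm r},\tag{A2}$$

*read as $G_{\rm l}A_0G_{\rm r}$ when $n=0$. Each $G$ is a product of factors $I+\phi_i(t)F_{v_i}$ with $\phi_i(0)=0$ and $\deg\phi_i\le u_i$. Let $m$ be the sum of all the $u_i$. In each of $G_{\rm l}$ and $G_{\rm r}$, at most one vector is prescribed, and it is $|0\rangle$ or $|1\rangle$. For all choices of the other vectors outside a proper algebraic set,*

$$Y_{00}Y_{11}=\mathrm{const}+O(t^{m+1})\quad\Longrightarrow\quad\text{all }\phi_i=0 .\tag{A3}$$

*Proof.* The equations in (A3) are weighted homogeneous in the coefficients of the $\phi_i$. So the bad choices form an algebraic set, and it suffices to find one good choice.

Assign a vector $v^*$ to each product $G$. For $G_{\rm l}$ and $G_{\rm r}$, take the prescribed vector, or $|1\rangle$ if there is none. For $G_j$, take any $v^*$ with $\langle0|A_jF_{v^*}|0\rangle\ne0$. Choose $B\in\mathrm{SL}_2(\mathbb C)$ with $B|1\rangle=v^*$, and let $\Delta=\mathrm{diag}(1,\delta)$.

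Take $v_i$ parallel to $B\Delta^{-1}w_i$, where the $w_i$ satisfy the hypothesis of Lemma 2 and $w_i=|1\rangle$ for a prescribed vector. After rescaling the $\phi_i$,

$$G=B\Delta^{-1}G'\Delta B^{-1},\qquad G'=\prod_i(I+\phi_iF_{w_i}).$$

Suppose that (A3) fails along a sequence $\delta\to0$. Rescale $t$ so that the largest norm of a nonconstant coefficient of the matrices $G$ is one. Conjugation by $\Delta$ multiplies the $(1,0)$ entry by $1/\delta$. Lemma 2 therefore forces $G'\to I$. Along a subsequence, each $G$ converges to $I+\phi F_{v^*}$. These limiting polynomials $\phi$ have no constant term and are not all zero, and their degrees sum to at most $m$. The limit still satisfies the equations in (A3).

In the limit,

$$Y=\lambda(t)\,(I+\phi_{\rm l}X)\,A\,(I+\phi_{\rm r}X'),\qquad \lambda=\prod_{j=1}^{n-1}\big((A_j)_{00}+\phi_j\langle0|A_jF_{v_j^*}|0\rangle\big).$$

Here $X,X'\in\{F,-F^T\}$. The matrix $A$ is $A_n\Pi A_0$ if $n\ge1$ and $A_0$ if $n=0$, so it has no zero entry.

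The left factor changes one row of $A$, and the right factor changes one column. Two entries lying in different rows and columns are therefore proportional to $1+c\phi_{\rm l}$ and $1+c'\phi_{\rm r}$, with $cc'\ne0$. Since $\det Y$ is constant, $Y_{00}Y_{11}$ is a constant plus a nonzero multiple of

$$\Psi=(1+c\phi_{\rm l})(1+c'\phi_{\rm r})\lambda^2 .$$

The polynomial $\Psi$ is nonconstant, has $\Psi(0)\ne0$, and has at most $m$ distinct roots. So $\Psi'/\Psi$ is a nonzero rational function whose numerator has degree less than $m$. It cannot vanish to order $m$ at $t=0$. This contradicts $\Psi=\Psi(0)+O(t^{m+1})$. ∎

## Appendix B: Proof of Theorem 1

Let $\Omega$ be a neighborhood of $\theta$, and let $q\in\mathcal K_{L-k}$ satisfy $0<q<1$. We construct, for small $\tau>0$, points $\theta_\tau\in\Omega$ with

$$p_{\theta_\tau}=p+\tau(q-p)+o(\tau).\tag{B1}$$

**Step 1: introducing folds.** Call the factor between two consecutive $\Lambda$'s of the word (2), or at either end, a *slot*. We rewrite the word while keeping each slot in the form $Ag$, where $A\in\mathrm{SU}(2)$ and $g$ is a product of folds. Constants can be moved past folds by conjugation. Initially every $g$ is empty.

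If an interior slot has antidiagonal $A$, then

$$\Lambda Ag\Lambda=zA\,\Lambda^{-1}g\Lambda .$$

Replace $\Lambda^{-1}g\Lambda$ by the fold $B\Lambda^{-1}g(I+\epsilon F)\Lambda B^{-1}$, with a new parameter $\epsilon$ and with $B\in\mathrm{SL}_2(\mathbb C)$ close to $I$. Then merge the result with the two neighboring slots. This only inserts matrices close to $I$ next to original rotations, so the word remains a deformation. We call these folds *free*, since $B$ varies their directions over open sets.

Continue until no interior slot has antidiagonal $A$. With all parameters zero, and with the scalar powers of $z$ removed, the remaining word is nonzero at $z=0$. So exactly $k$ folds have been created, and $L-2k$ factors $\Lambda$ remain.

**Step 2: trimming the ends.** Suppose that a factor $\Lambda$ remains and that the leftmost slot $Ag$ has $A$ diagonal or antidiagonal. Insert $I+\epsilon F$ at the right end of this slot. Multiply the word on the left by the diagonal matrix $A\Lambda^{-1}A^{-1}$, which does not change $Q$. This turns $Ag\Lambda$ into

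$$A\cdot\Lambda^{-1}g(I+\epsilon F)\Lambda .$$

We call the new fold *pinned*, and merge it with the next slot. If the step can be repeated, the constant of that next slot was interior and is therefore diagonal. The old pinned fold then lies inside the new one, with direction $|1\rangle$.

Treat the right end in the same way, writing its slot as $gA$ and using $\Lambda(I+\epsilon F^T)g\Lambda^{-1}$. This is a fold because $\Lambda=zJ\Lambda^{-1}J^{-1}$.

Each trimming removes one $\Lambda$ and adds one fold. At the end we have

$$Z_\epsilon=g_{\rm l}\,A_n\,\Lambda A_{n-1}g_{n-1}\,\Lambda\cdots\Lambda A_1g_1\,\Lambda A_0\,g_{\rm r},\qquad \epsilon\in\mathbb C^m,\qquad n+m=L-k,\tag{B2}$$

read as $g_{\rm l}A_0g_{\rm r}$ if $n=0$. This family has the following properties.

- $Z_\epsilon=\Delta_{\rm l}\hat Z_\epsilon\Delta_{\rm r}$, where $\hat Z_\epsilon$ is a deformation and $\Delta_{\rm l},\Delta_{\rm r}$ are diagonal with powers of $z$ as entries.
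- $\det Z_\epsilon=z^n$ and $Q(Z_0)=p$.
- The $A_j$ satisfy the hypotheses of Lemma 4. For $n=0$ this uses that $\theta$ is unsaturated.
- Each of $g_{\rm l},g_{\rm r}$ has at most one pinned factor, and its direction is parallel to a basis vector.

Choose the free directions so that all folds are admissible and (A3) holds, with $u_i$ the sizes of the outermost folds. These conditions exclude only a proper algebraic set. We can therefore take all the matrices $B$ so close to $I$ that Lemma 1 applies to the deformations below. The directions are now fixed.

**Step 3: matching the low coefficients.** Choose $X\in\{F,F^T\}$ such that $\Delta_{\rm l}^{-1}X\Delta_{\rm l}$ is a polynomial. For a small holomorphic function $\xi$, the matrix $(I+\xi X)Z_\epsilon$ has the same value of $Q$ as a deformation. Moreover,

$$z^nQ\big((I+\xi X)Z_\epsilon\big)=w_\epsilon+\xi u_\epsilon ,$$

where $w_\epsilon=(Z_\epsilon)_{00}(Z_\epsilon)_{11}$ and $u_\epsilon$ is the product of the two entries in one row of $Z_\epsilon$.

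All entries of $Z_0(0)$ are nonzero, and the entries of $Z_0$ differ from those of $V_\theta$ only by powers of $z$. Hence $u_0$ is a polynomial without zeros in $|z|\le r$.

Give Laurent series the norm $\sum_j|f_j|r^j$. Let $\mathcal A$ be the Banach algebra of power series of finite norm, and let $P$ be the projection onto nonnegative powers. For small $\epsilon$, the operator $T_\epsilon\xi=P(u_\epsilon\xi)$ is invertible on $\mathcal A$. For $y\in\mathcal A$ near $w_0=z^np$, set $\xi=T_\epsilon^{-1}(y-Pw_\epsilon)$. Then

$$z^nQ\big((I+\xi X)Z_\epsilon\big)=y+\sum_{j=1}^{L-n}c_j(\epsilon,y)z^{-j}.\tag{B3}$$

The sum stops at $L-n$ because $Q$ of a deformation has a pole of order at most $L$. The $c_j$ are holomorphic in $\epsilon$ and affine in $y$, and they vanish at $\epsilon=0$. Their linear part in $y$ has norm $O(\|\epsilon\|)$.

**Step 4: the first $m$ coefficients dominate.** Take any sequence $(\epsilon,y)\to(0,w_0)$ with $\epsilon\ne0$. Let $s$ be the largest scale of the outermost folds in (B2), and substitute $z=s/t$ with $|t|=1$. Then $\Lambda\to\Pi$ and $\xi\to0$.

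By Lemma 3, a subsequence of $(I+\xi X)Z_\epsilon$ converges to a matrix $Y(t)$ of the form (A2) in which some $\phi_i$ is nonzero. Thus $c_js^{-j}$ converges to the coefficient of $t^j$ in $Y_{00}Y_{11}$. By Lemma 4, one of these limits with $1\le j\le m$ is nonzero.

Along this subsequence, $\|(c_1,\dots,c_m)\|\ge cs^m$, whereas $c_j=O(s^{m+1})$ for $j>m$. Since the original sequence was arbitrary, we conclude:

1. $\epsilon=0$ is an isolated zero of $(c_1,\dots,c_m)(\cdot,w_0)$.
2. $c_j=o\big(\|(c_1,\dots,c_m)\|\big)$ for $j>m$, as $(\epsilon,y)\to(0,w_0)$.

If $m=0$, all the $c_j$ vanish and this step is not needed.

**Step 5: returning to unitary gates.** Since $q-p$ has degree at most $n+m$, we can write

$$z^n\big(p+\tau(q-p)\big)=y_\tau+\tau\sum_{j\ge1}d_jz^{-j},$$

where $y_\tau$ is a polynomial and $d_j=0$ for $j>m$. By conclusion 1 and positivity of the local degree, there are $\epsilon_\tau\to0$ with $c_j(\epsilon_\tau,y_\tau)=\tau d_j$ for $j\le m$. By conclusion 2, the remaining $c_j$ are $o(\tau)$.

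The resulting value of $Q$ need not be real on the circle. To correct this, put $e(z)=\sum_{j=1}^{L-n}e_jz^{-n-j}$ and $e^*(z)=\overline{e(1/\bar z)}$. Solve

$$e_j=c_j(\epsilon_\tau,\,y_\tau+z^ne^*)-\tau d_j,\qquad 1\le j\le L-n .$$

The right side is real-affine in $e$, with linear part $o(1)$ and constant part $o(\tau)$. So there is a solution $e=o(\tau)$. With $y=y_\tau+z^ne^*$, Eq. (B3) gives a deformation for which

$$Q=p+\tau(q-p)+e+e^* .$$

This is a real trigonometric polynomial of degree at most $L$. It lies in $\mathcal K_L$ for small $\tau>0$, because $q$ is bounded away from $0$ and $1$. Lemma 1 now yields (B1).

**Step 6: optimality.** Choose $\Omega$ so that $\theta$ minimizes the loss on $\Omega$. Equation (B1) gives $d\mathcal L_p(q-p)\ge0$. By continuity, this holds for every $q\in\mathcal K_{L-k}$. Convexity then gives $\mathcal L(q)\ge\mathcal L(p)$, which is Eq. (4). Finally, $L\ge2d-1$ implies $L-k\ge\lceil L/2\rceil\ge d$. ∎

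## Appendix C: Proof of Theorem 2

Both parts use the following observation. Let $\Sigma$ be a submanifold of codimension $c$ through $\theta$. Let $\Psi$ be a smooth map to $\mathbb R^c$ that vanishes on $\Sigma$ and is a submersion at $\theta$. Then $\Psi$ provides coordinates transverse to $\Sigma$. So if a smooth function $\chi$ and its differential vanish on $\Sigma$, then $|\chi|\le C\|\Psi\|^2$ near $\theta$.

**(a)** Let $l=\lceil L/2\rceil$. Take $R_0|0\rangle=|+\rangle$, $R_l=J$, and all other rotations equal to $I$. Then $a=z^l/\sqrt2$ and $p_\theta\equiv1/2$.

Let $\Sigma$ be the set on which $R_{l+i}\cdots R_{l-i}$ is antidiagonal for every $0\le i<l$. Each condition has codimension two and involves a new rotation, so $\Sigma$ has codimension $2l$. On $\Sigma$ the layers cancel in nested pairs, and $a$ is a constant multiple of $z^l$. Thus $p$ is constant on $\Sigma$.

Every variation of $a$ has degree at most $L\le2l$. Hence, at points of $\Sigma$, the variation $dp=2\,\mathrm{Re}(\bar a\,da)$ has degree at most $l$. The Fourier coefficient $\hat p_{l+1}$ and its differential therefore vanish on $\Sigma$.

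For $1\le j\le l$, replace $R_j$ by $R_j\exp(\epsilon F-\bar\epsilon F^T)$. At $\theta$ this changes $p$ by $\mathrm{Re}(\epsilon z^{-j})$ to first order. So $\Psi=(\hat p_1,\dots,\hat p_l)$ is a submersion, and near $\theta$

$$|\hat p_{l+1}|\le C\,\|p-\tfrac12\|_2^2 .$$

Let $q=\frac12+\eta\cos((l+1)x)$ with $0<\eta<\min\{1/2,1/(2C)\}$. Near $\theta$,

$$\|p-q\|_2^2=\|p-\tfrac12\|_2^2-2\eta\,\mathrm{Re}\,\hat p_{l+1}+\frac{\eta^2}2\ \ge\ \frac{\eta^2}2,\tag{C1}$$

with equality at $\theta$. Thus $\theta$ is a local minimum of positive loss, although $q\in\mathcal K_{l+1}$.

To realize this loss, let the eigenvalues of $U$ include all $(2L+1)$th roots of unity. Use one eigenstate for each of these roots $z$ as a sample, with label $2q(z)-1$. The mean squared error is exactly $4\|p-q\|_2^2$.

**(b)** On a joint eigenspace, layer $j$ applies $\mathrm{diag}(1,z_j)$, where $z_j=z$ for odd $j$ and $z_j=w$ for even $j$. Take $R_0|0\rangle=|+\rangle$ and $R_j=I$ for $j\ge1$. Let $\Sigma$ be the set on which $R_1,\dots,R_L$ are diagonal. It has codimension $2L$, and $a$ is constant in $z$ and $w$ on it.

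At points of $\Sigma$, the variations of $a$ are combinations of $1$ and the monomials $z_1\cdots z_j$ with $1\le j\le L$. At $\theta$, the rotation $R_j$ varies the coefficient of $z_1\cdots z_j$ freely. So the corresponding $L$ Fourier coefficients of $p$ form a submersion that vanishes on $\Sigma$.

Each of these monomials contains $z$. The coefficient of $w$ in $p$ and its differential therefore vanish on $\Sigma$. The computation (C1) shows that $\theta$ is a local minimum of positive loss for the target $q=\frac12+\eta\,\mathrm{Re}\,w$, when $\eta$ is small.

A two-layer network represents this target exactly: set $R_0=I$, so that the first layer is idle, and use a one-layer network in $w$. The training set consists of joint eigenstates on the $(2L+1)\times(2L+1)$ grid of roots of unity. ∎
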